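\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\clip}{\mathrm{clip}}

\title{Selecting Near-Optimal Neural Networks from Sub-Linear Data:\\
Each Gradient Step Costs One Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many examples must be read to forecast the accuracy that a learner will reach on a data set of size $N$, and hence to choose among learners without training them all. We answer this for learners trained by $k$ stable gradient steps, a class that includes smooth neural networks. The objective need not be convex, the data follow no statistical model, and the learning curve may have any shape.

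For every fixed $k$, the minimax error of a forecast from $n\le N/2$ examples is of order
$\min\{1,\sqrt{N/(n\log^{(k)}N)}\}$, where $\log^{(k)}$ is the $k$-fold iterated logarithm. Thus $n$ examples forecast training on $N$ with vanishing error exactly when $N=o(n\log^{(k)}n)$. For a fixed number of candidates, the optimal amount of misallocated data in selecting a $\Delta$-optimal learner is of order $N/(\Delta^2\log^{(k)}N)$. Sub-linear forecasts also exist for mean-field networks of any width, and for stochastic gradient descent over a fixed number of epochs.
\end{abstract}

\section{Introduction}

Suppose that several learners compete for one task, and that we want the one that will be most accurate after training on all $N$ examples. Can the others be ruled out after seeing only $o(N)$ examples each? Sabharwal, Samulowitz and Tesauro~\cite{daub} formalized this question as Cost-Sensitive Training Data Allocation. Their algorithm, DAUB, extends each learning curve by a straight line and gives more data to the most promising learner. They prove sub-linear regret when the curves are known exactly, are increasing and concave, and stay fixed as $N$ grows.

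Fixed curves flatten out long before $N$. Selection is hardest when the curves are still moving at $N$, as happens when the number of parameters is comparable to the number of examples. The shape assumptions can also fail: a recent study finds significant violations in about 15\% of curves~\cite{lcdb}. One would like a guarantee that rests on the training algorithm, which is known, and requires nothing of the curve.

We give such a guarantee for gradient training and show that it is optimal. Our contributions are as follows. First, we give an algorithm that simulates a full-data training run, up to a small perturbation and exactly Gaussian noise, while reading a vanishing fraction of the data. It makes no use of convexity. Second, we deduce sub-linear regret for data allocation, uniformly over data sets. Third, we prove a matching lower bound. The number of iterated logarithms in the answer equals the number of gradient steps, and a non-convex network is no harder to forecast than a linear classifier. Fourth, we extend the upper bound to wide networks and to stochastic gradient descent.

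The savings are asymptotic and very small, and we do not propose the algorithm for practice. The lower bound shows that any method with larger savings must assume something more about the data or the learner.

Practical selection methods fit parametric curves~\cite{domhan} or discard learners by their early performance~\cite{sh}. The closest theory concerns linear models. Dicker~\cite{dicker} and Kong and Valiant~\cite{kv} estimate the error of the best linear predictor from fewer examples than are needed to learn it, and Chen, Liu and Mukherjee~\cite{clm} estimate related quantities in generalized linear models. These results need distributional assumptions. Kong and Valiant name more general models and losses as a main open direction.

The case $k=1$ resembles two classical results. The Good--Toulmin estimator~\cite{gt}, suitably smoothed, predicts the number of unseen species up to order $n\log n$ samples, and no method goes further~\cite{osw}. Nonsmooth additive functionals of a Gaussian mean can be estimated only at logarithmic rates~\cite{lns,cailow}. Our theorem places this logarithm at the first level of a hierarchy.

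The upper bound borrows band-limited kernels from deconvolution~\cite{fan} and Gaussian cloning from average-case reductions~\cite{bbh}. Lou, Bresler and Pananjady~\cite{lbp} approximately transform a Gaussian with mean $\theta$ into one whose mean is a nonlinear function of $\theta$. We need such a transformation to be exact, to allow unbounded $\theta$, and to work on a subsample. The lower bound uses the chain construction of first-order complexity~\cite{nesterov}, the polynomial method for the collision problem~\cite{as,zhandry}, and comparison with erasure channels~\cite{pw}.

\section{Forecasting and Allocation for Gradient Learners}

Let $T_r$ and $T_v$ be a training set and a validation set of $N$ examples each. Both are fixed and arbitrary. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Let $\log^{(0)}N=N$ and $\log^{(j+1)}N=\log\log^{(j)}N$.

\begin{definition}\label{def:learner}
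Let $k,m\in\mathbb N^+$ and $K\ge1$. A \emph{$k$-step gradient learner} has an initial point $w_0\in\R^d$, where $d$ is arbitrary, and coefficients $c_t,c_{t\tau}$. Each example $i$ determines a matrix $X_i\in\R^{m\times d}$. A training example also determines maps $\phi_{t,i}:\R^m\to\R^m$, and a validation example determines a map $\psi_i:\R^m\to[0,1]$. The iterates and the \emph{full-data accuracy} are
\[
w_t=c_tw_0+\sum_{\tau<t}c_{t\tau}\sum_{i\in T_r}X_i^\top\phi_{\tau,i}(X_iw_\tau)\quad(1\le t\le k),
\qquad f=\frac1N\sum_{i\in T_v}\psi_i(X_iw_k).
\]
We require that $|\phi_{t,i}|\le1$, that $\phi_{t,i}$ and $\psi_i$ are $K$-Lipschitz, that $|c_{t\tau}|\le K$, and that
\begin{equation}\label{eq:stable}
\Big\|\sum_{i\in T_r\cup T_v}X_i^\top X_i\Big\|\le K .
\end{equation}
\end{definition}

Gradient descent on $\sum_i\ell_i(X_iw)$ is the case $\phi_{t,i}=-\nabla\ell_i$, and $\ell_i$ need not be convex. The coefficients accommodate momentum and weight decay. Setting some $\phi_{t,i}$ to zero gives mini-batches. A step size $\eta$ is absorbed by replacing $X_i$ with $\sqrt\eta X_i$. Condition~\eqref{eq:stable} is therefore the usual rule that the step size is at most a constant divided by the top eigenvalue of the Gram matrix. On any data set it can be met by the choice of $\eta$. Section~\ref{sec:nets} puts neural networks in this form.

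\begin{definition}
An algorithm \emph{reads} example $i$ when it obtains $X_i$ and the maps attached to $i$. A \emph{forecaster} knows $N,k,m,K,w_0$ and the coefficients, reads at most $n$ examples of its choice from $T_r\cup T_v$, and outputs a number $\hat f$. The \emph{minimax error} is
\[
\mathcal R_k(n,N)=\inf\,\sup\,\E|\hat f-f|,
\]
where the infimum is over randomized forecasters and the supremum is over all instances of Definition~\ref{def:learner} with the given $k,m,K$.
\end{definition}

The next definition follows~\cite{daub}, with cost measured in examples.

\begin{definition}
Consider $M$ learners with full-data accuracies $f_1,\dots,f_M$. Learner $j$ is \emph{$\Delta$-suboptimal} if $f_j\le\max_{j'}f_{j'}-\Delta$, and \emph{$\Delta$-optimal} otherwise. An \emph{allocation strategy} reads examples on behalf of each learner, selects one learner, and trains it on all the data. Its \emph{regret} is the number of examples read on behalf of $\Delta$-suboptimal learners.
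\end{definition}

\begin{remark}
Without~\eqref{eq:stable}, one training example could change every validation score by a constant, and finding it takes $\Omega(N)$ reads. The same problem arises for discontinuous $\psi_i$ when all scores are tiny. Zero-one accuracy lies between two $K$-Lipschitz ramps. Our upper bounds therefore apply to it up to the fraction of validation margins in $[-1/K,1/K]$.
\end{remark}

From now on $k,m,K$ are fixed, $N$ is sufficiently large in terms of them, and $C,c>0$ denote constants that depend only on them.

\section{The DAGS Algorithm}

We first eliminate the parameters. Let $G$ be the block matrix with $G_{ij}=X_iX_j^\top$, so that $\|G\|\le K$. Absorb the known offset $c_tX_iw_0$, with $c_0=1$, into the maps. Put $\phi_{t,i}=0$ for $i\in T_v$ and $t<k$. Put $\phi_{k,i}=(\psi_i,0,\dots,0)$ for $i\in T_v$ and $\phi_{k,i}=0$ for $i\in T_r$. The run becomes
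\begin{equation}\label{eq:run}
u^t=\sum_{\tau<t}c_{t\tau}Ga^\tau,\qquad a_i^t=\phi_{t,i}(u_i^t)\quad(0\le t\le k),\qquad f=\frac1N\sum_i(a_i^k)_1 .
\end{equation}

Algorithm~1, \emph{Data Allocation by Gaussian Simulation} (DAGS), maintains a noisy view $\tilde a^t$ of each $a^t$. The noise is so large that pure noise can stand in for most examples, which then need not be read. The examples that are read make up for the others through a Markov kernel, which we now define.

Let $\rho(v)=\frac3{2\pi}(\sin v/v)^4$. This probability density has variance $3/4$, and its Fourier transform vanishes outside $[-4,4]$. For $\delta>0$ and $s\ge0$, let $\chi(v)=\prod_{j\le m}\delta^{-1}\rho(v_j/\delta)$, and let $\chi^\sharp$ be the function with Fourier transform $\hat\chi(\omega)e^{s|\omega|^2/2}$. Write $\varphi_V$ for the density of $\cN(0,VI_m)$. Given a map $\phi$, a sampling rate $p$ and a variance $V$, put $\varepsilon=\delta^2/V$ and
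\begin{equation}\label{eq:kernel}
\mathsf K(x\mid y)=\frac1p\Big[(1-\varepsilon)\int\chi^\sharp(v-y)\,\varphi_V(x-\phi(v))\,dv+\varepsilon\varphi_{2V}(x)-(1-p)\varphi_V(x)\Big].
\end{equation}
In round $t$, example $i$ uses the kernel $\mathsf K_{t,i}$ with $\phi=\phi_{t,i}$, $s=s_t$ and $V=V_t$, where
\begin{equation}\label{eq:var}
s_0=0,\qquad V_t=\Big(\frac{C_0}{p\delta}\Big)^4e^{36ms_t/\delta^2},\qquad s_{t+1}=k^2K^4V_t ,
\end{equation}
and $C_0$ is a large constant depending on $m$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1: the DAGS forecast for one learner}

\emph{Parameters:} sampling rate $p\in(0,1]$, precision $\delta\in(0,1]$.

For $t=0,\dots,k$:
\begin{enumerate}
\item Put each example in $S_t$ independently with probability $p$, and read $S_t$.
\item Set $Y^t=\sum_{\tau<t}c_{t\tau}G_{S_tS_\tau}\tilde a^{\tau,t}+\Xi^t$, where
\[
\Xi^t\sim\cN\Big(0,\ s_tI-k\sum_{\tau<t}c_{t\tau}^2V_\tau G_{S_tS_\tau}G_{S_\tau S_t}\Big).
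\]
\item For each $i\in S_t$, draw $\tilde a_i^t\sim\mathsf K_{t,i}(\cdot\mid Y_i^t)$.
\item Draw independent $Z_1,\dots,Z_k\sim\cN(0,kV_tI)$ with average $\bar Z$, and form the copies $\tilde a^{t,j}=\tilde a^t+Z_j-\bar Z$.
\end{enumerate}
Return $\hat f=\frac1N\sum_{i\in S_k}(\tilde a_i^k)_1$.
\end{minipage}}
\end{center}

The covariance in step 2 is positive semidefinite because $\|G\|\le K$ and the $V_t$ increase. DAGS uses polynomially many arithmetic operations and Gaussian draws, and one draw from the $m$-dimensional density~\eqref{eq:kernel} for each sampled example.

The optimal rate needs a variant, DAGS$^+$, that is more economical in round $0$. It sets $V_0=2/p$, computes the later variances by~\eqref{eq:var}, and draws $S_0,\dots,S_k$. For $U\subseteq S_0$, let $F_U$ be the expected output of Algorithm~1 on these sets when step 3 of round $0$ is replaced by $\tilde a_i^0\sim\cN(a_i^0\mathbf 1_{i\in U},V_0I)$. DAGS$^+$ returns the Good--Toulmin type extrapolation
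\begin{equation}\label{eq:plus}
\hat f^+=\sum_{U\subseteq S_0}p^{-|U|}\,(1-1/p)^{|S_0|-|U|}\,F_U .
\end{equation}
It reads the same examples as DAGS, but the sum has exponentially many terms.

\subsection{Theoretical Support for DAGS}

We analyze an idealized variant, DAGS*, whose vectors are indexed by all $2N$ examples. It uses the whole matrix $G$ in step 2, and in step 3 it draws $\tilde a_i^t\sim\cN(0,V_tI)$ for $i\notin S_t$. Its output has exactly the same distribution as that of DAGS (Lemma~\ref{lem:same}). All proofs are in the Appendix.

\subsubsection{Obtaining Exact Gaussian Views}

Suppose that $Y_i^t\sim\cN(u,s_tI)$. Averaged over whether $i$ is sampled, $\tilde a_i^t$ is then exactly a Gaussian of variance $V_t$ around a random center, and this center is within $O(\delta)$ of $\phi_{t,i}(u)$ in root mean square (Lemma~\ref{lem:kernel}).

Each term of~\eqref{eq:kernel} has a role. The first removes the incoming noise by deconvolution, and the third cancels the contribution of the unsampled case. Together they give only a signed measure. The second term makes the kernel nonnegative, at the price of replacing the center by an outlier with tiny probability.

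It follows that DAGS* produces exact Gaussian views of a slightly perturbed copy of the run~\eqref{eq:run}. Its mean squared error is at most $C\delta^2+2V_k/N$ (Lemma~\ref{lem:ideal}). Each step exponentiates the variance, so we can afford $V_0/\delta^2$ of order $\log^{(k)}N$.

\begin{theorem}[Forecasting]\label{thm:upper}
Let $1\le n\le N$. With suitable $p$ and $\delta$, and a cap of $n$ on the number of examples read, every $k$-step gradient learner satisfies
\[
\E|\hat f^+-f|\le C\Big(\frac{N/n}{\log^{(k)}N}\Big)^{1/2}
\qquad\text{and}\qquad
\E|\hat f-f|\le C\Big(\frac{(N/n)^4}{\log^{(k)}N}\Big)^{1/6}.
\]
\end{theorem}

\subsubsection{Bounding Regret}

To allocate data, we compute the median of a few independent forecasts for each learner, and train the learner with the largest median.

\begin{theorem}[Uniformly Sub-Linear Regret]\label{thm:regret}
Let $\Delta,\gamma\in(0,1)$. For any $M$ learners satisfying Definition~\ref{def:learner}, this strategy with DAGS$^+$ has probability at least $1-\gamma$ of selecting a $\Delta$-optimal learner with regret at most
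\[
C\,M\log(2M/\gamma)\cdot\frac{N}{\Delta^2\log^{(k)}N}.
\]
\end{theorem}

\subsubsection{Tightness of Bounds}

The loss of one logarithm per step is unavoidable.

\begin{theorem}[Lower Bound]\label{thm:lower}
For $1\le n\le N/2$,
\[
c\min\Big\{1,\sqrt{\frac N{n\log^{(k)}N}}\Big\}\ \le\ \mathcal R_k(n,N)\ \le\ C\min\Big\{1,\sqrt{\frac N{n\log^{(k)}N}}\Big\}.
\]
Further, let $\Delta\le c$, and consider a strategy that selects a $\Delta$-optimal learner with probability at least $2/3$ from every pair of learners. On some pair, with probability at least $1/4$, its regret exceeds $\min\{N/2,\,cN/(\Delta^2\log^{(k)}N)\}$.
\end{theorem}

The hard learner is a linear classifier trained on the smoothed hinge loss. One bit is encoded $k$ times in succession, and each encoding makes it exponentially harder to detect from a subsample. The first gradient step collects the final codeword from the data. Each later step undoes one encoding, and validation undoes the last. Theorem~\ref{thm:hard} in the Appendix gives the construction.

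\section{Neural Networks}\label{sec:nets}

Consider a classifier whose first layer $W$ has $m_1$ sigmoid units, acting on inputs $x_i$ of any dimension. The rest of the network, including the loss, may be any fixed twice continuously differentiable function of these units and of $m_2$ further parameters $\vartheta$, which start in a fixed bounded set. Accuracy is a Lipschitz function of the output scores. Train the summed loss with rate $\eta$ for $W$ and rate $\eta'/N$ for $\vartheta$.

Put $w=(W/\sqrt\eta,\ \vartheta\sqrt{N/\eta'})$ and $X_iw=(Wx_i,\vartheta)$. Then $m=m_1+m_2$, and the norm in~\eqref{eq:stable} is $\max\{\eta\|\sum_ix_ix_i^\top\|,\,2\eta'\}$. During $k$ steps, $\vartheta$ stays in a ball whose radius does not depend on the data. Projecting $\vartheta$ onto this ball inside the maps makes them bounded and Lipschitz and leaves the run unchanged. After a constant factor is moved into the $c_{t\tau}$, the network satisfies Definition~\ref{def:learner}. The same holds if parts of $\vartheta$ have different constants $\eta'$.

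We can also remove the bound on the width, or the bound on the number of updates.

A \emph{mean-field network}~\cite{mmn,np} has fixed depth $\Lambda$ and arbitrary widths $m_1,\dots,m_{\Lambda-1}$, with $m_\Lambda=1$. With $\sigma$ the sigmoid, it computes
\[
u^1_{ij}=\langle W^0_j,x_i\rangle,\qquad u^{l+1}_{ij'}=\frac1{m_l}\sum_jW^l_{j'j}\,\sigma(u^l_{ij}).
\]
For $l\ge1$ the initial entries of $W^l$ are bounded by $K$. We train the summed logistic loss of the scores $u_i^\Lambda$ with rate $\eta m_1$ for $W^0$ and rate $\eta'm_lm_{l+1}/N$ for $W^l$. We assume that $\eta\|\sum_ix_ix_i^\top\|\le K$ and $\eta'\le K$, and that accuracy is $K$-Lipschitz in the score.

\emph{Stochastic gradient descent} for $E$ epochs makes $EN$ updates $w\leftarrow w+\eta X_i^\top\phi_i(X_iw)$, with $0\le\eta\le K$. The indices $i\in T_r$ are uniform and independent, and the forecaster knows their sequence. The matrices and maps satisfy the conditions of Definition~\ref{def:learner}.

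\begin{theorem}\label{thm:nets}
In each of the following cases there is a forecaster that reads $n$ examples and whose expected error tends to zero as $N\to\infty$, uniformly over data sets.
\begin{enumerate}
\item A mean-field network of any widths is trained for $k$ steps, and $N/n=o(\log^{(k)}N)$.
\item Stochastic gradient descent runs for a fixed number of epochs, and $N/n=o(\log^{(k)}N)$ for every $k$. One may take $n=N/\log^*N$.
\end{enumerate}
\end{theorem}

Hence sub-linear regret is attainable in both cases for fixed $M$ and $\Delta$.

\section{Conclusion}

The goal set in~\cite{daub}, near-optimal selection with sub-linear misallocated data, can be met for gradient-trained models with no assumption on their learning curves. The optimal saving is governed by the number of gradient steps. A fixed non-convex architecture affects only the constant.

Several questions remain. Our polynomial-time algorithm has the right number of logarithms, but it saves only the fourth root of the optimal factor. The upper bounds concern examples read and do not give savings in running time. The lower bound applies to running time as well, since reading an example takes time. Finally, the analysis needs Lipschitz gradients, and so it does not cover ReLU networks or decision trees.

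\appendix
\section{Appendix: Proof Details}

Write $\lambda_j=\log^{(j)}N$. For a function $g$ on $\R$ with transform $\hat g(\omega)=\int g(v)e^{i\omega v}dv$, Cauchy--Schwarz with weight $1+v^2$ and Plancherel's identity give
\begin{equation}\label{eq:fourier}
\|g\|_1\le\|\hat g\|_2+\|\hat g'\|_2 .
\end{equation}
The function $\hat\rho$ is continuously differentiable, and $|\hat\rho|,|\hat\rho'|\le1$.

\begin{lemma}\label{lem:kernel}
Let $s\ge0$, $p,\delta\in(0,1]$ and $V=(C_0/(p\delta))^4e^{36ms/\delta^2}$. Let $\phi$ be $K$-Lipschitz with $|\phi|\le1$. Then $\mathsf K(\cdot\mid y)$ is a probability density for every $y$.

Let $Y\sim\cN(u,sI)$. Draw $\tilde a$ from $\mathsf K(\cdot\mid Y)$ with probability $p$, and from $\cN(0,VI)$ otherwise. Then $\tilde a$ has law $\nu_u*\cN(0,VI)$, where $\nu_u$ is a probability measure with $\int|a-\phi(u)|^2d\nu_u(a)\le C\delta^2$.
\end{lemma}

\begin{proof}
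When $m=\delta=1$, inequality~\eqref{eq:fourier} gives $\|\chi^\sharp\|_1\le\sqrt8\,(2+4s)e^{8s}\le12e^{9s}$. Rescaling and taking products gives $\|\chi^\sharp\|_1\le\Gamma:=(12e^{9s/\delta^2})^m$ in general. The definition of $\chi^\sharp$ shows that it is real, that $\int\chi^\sharp=1$, and that $\E\chi^\sharp(v-Y)=\chi(v-u)$. In particular $\mathsf K(\cdot\mid y)$ has integral $1$.

We next check that it is nonnegative. Take $C_0\ge8\cdot12^m$, so that $V\ge(8\Gamma/(p\delta))^4$ and $\varepsilon\le p/2$. Put $r=|x|/\sqrt V$. Then
\begin{align*}
\frac{p\,\mathsf K(x\mid y)}{\varphi_V(x)}
&=p-\varepsilon+(1-\varepsilon)\int\chi^\sharp(v-y)\Big(e^{\langle x,\phi(v)\rangle/V-|\phi(v)|^2/(2V)}-1\Big)dv+\varepsilon2^{-m/2}e^{r^2/4}\\
&\ge\frac p2-\Gamma\big(e^{(r+1)/\sqrt V}-1\big)+\varepsilon2^{-m/2}e^{r^2/4}.
\end{align*}
If $r\le V^{1/4}$, the subtracted term is at most $4\Gamma V^{-1/4}\le p/2$. If $r>V^{1/4}$, it is at most $\Gamma e^{r^2/8}$. The last term then dominates it provided that $e^{\sqrt V/8}\ge2^{m/2}\Gamma V/\delta^2$. Since $\Gamma/\delta^2\le V$ and $V\ge C_0^4$, this holds when $C_0$ is large.

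Finally, the density of $\tilde a$ is
\[
p\,\E\mathsf K(x\mid Y)+(1-p)\varphi_V(x)=(1-\varepsilon)\int\chi(v-u)\varphi_V(x-\phi(v))\,dv+\varepsilon\varphi_{2V}(x).
\]
This is $\nu_u*\varphi_V$, where a draw from $\nu_u$ is $\phi(u+\zeta)$ with $\zeta\sim\chi$ with probability $1-\varepsilon$, and is $\cN(0,VI)$ otherwise. Its mean squared distance from $\phi(u)$ is at most $K^2m\delta^2+\varepsilon(mV+1)\le C\delta^2$.
\end{proof}

We also record the cloning identity. In step 4, $\bar Z\sim\cN(0,V_tI)$ is independent of $(Z_j-\bar Z)_j$. So if $\tilde a^t\sim\cN(a,V_tI)$, then the copies are independent with law $\cN(a,kV_tI)$.

\begin{lemma}\label{lem:same}
Fix $S_0,\dots,S_k$. Suppose that DAGS and DAGS* draw $(\tilde a_i^0)_{i\in S_0}$ from the same law, and that DAGS* draws the other $\tilde a_i^0$ independently from $\cN(0,V_0I)$. Then their outputs have the same distribution.
\end{lemma}

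\begin{proof}
In DAGS*, the copies $\tilde a_i^{\tau,j}$ with $i\notin S_\tau$ are independent $\cN(0,kV_\tau I)$ vectors, and copy $j$ is used only in round $j$. Round $t$ uses only the coordinates of $Y^t$ in $S_t$. On these coordinates, the unsampled copies and $\Xi^t$ together contribute a fresh centered Gaussian with covariance
\[
k\sum_{\tau<t}c_{t\tau}^2V_\tau G_{S_tS_\tau^c}G_{S_\tau^cS_t}+s_tI-k\sum_{\tau<t}c_{t\tau}^2V_\tau(G^2)_{S_tS_t}.
\]
This equals the covariance in step 2 of DAGS. Induction on $t$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:ideal}
Start DAGS* from $\tilde a^0=\bar a^0+\cN(0,V_0I)$, where the noise is independent of $\bar a^0$ and $\E|\bar a_i^0-a_i^0|^2\le C\delta^2$ for all $i$. Then $\E(\hat f-f)^2\le C\delta^2+2V_k/N$.
\end{lemma}

\begin{proof}
We construct random vectors $\bar a^1,\dots,\bar a^k$ with the following property. Given $\bar a^0,\dots,\bar a^t$, the unused copies $\tilde a^{\tau,j}$, for $\tau\le t<j$, are independent with laws $\cN(\bar a^\tau,kV_\tau I)$. For $t=0$ this is the cloning identity.

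Suppose that it holds for $t-1$, and condition on $\bar a^0,\dots,\bar a^{t-1}$. Put $\bar u^t=\sum_{\tau<t}c_{t\tau}G\bar a^\tau$. By the choice of $\Xi^t$, we have $Y^t\sim\cN(\bar u^t,s_tI)$, independently of the copies with $j>t$. The set $S_t$ is independent of all these vectors. By Lemma~\ref{lem:kernel}, applied with $\phi=\phi_{t,i}$, the $\tilde a_i^t$ are independent with laws $\nu_{\bar u_i^t}*\cN(0,V_tI)$.

After enlarging the probability space, we may therefore write $\tilde a^t=\bar a^t+\cN(0,V_tI)$ with $\bar a_i^t\sim\nu_{\bar u_i^t}$. Here $\bar a^t$, the noise, and the older unused copies are conditionally independent. Cloning gives the property for $t$.

Let $e_t^2=\E|\bar a^t-a^t|^2/N$. Lemma~\ref{lem:kernel} and the Lipschitz bounds give $e_t\le C\delta+K^3\sum_{\tau<t}e_\tau$, so $e_k\le C\delta$. The sum $\frac1N\sum_i(\tilde a_i^k)_1$ over all $2N$ examples thus has mean squared error at most $2e_k^2+2V_k/N$. Its terms with $i\notin S_k$ are independent centered noise, so dropping them cannot increase that error.
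\end{proof}

\begin{lemma}\label{lem:erase}
Let $P_i=\cN(a_i,V_0I)$ and $Q_i=\cN(0,V_0I)$, where $|a_i|\le1$ and $V_0=2/p$. Let the $\xi_i$ be independent, equal to $1/p$ with probability $p$ and to $0$ otherwise. Then every bounded $g$ satisfies
\[
\E_\xi\Big(\int g\;d\bigotimes_i\big(\xi_iP_i+(1-\xi_i)Q_i\big)\Big)^2\le\int g^2\;d\bigotimes_iP_i .
\]
\end{lemma}

\begin{proof}
With one factor, the left side is $(\E_Pg)^2+(1/p-1)(\E_Pg-\E_Qg)^2$. By Cauchy--Schwarz,
\[
(\E_Pg-\E_Qg)^2\le\mathrm{Var}_P(dQ/dP)\,\mathrm{Var}_P(g)=(e^{|a|^2/V_0}-1)\mathrm{Var}_P(g)\le p\,\mathrm{Var}_P(g),
\]
which gives the claim. In general, condition on $\xi_2,\xi_3,\dots$ and apply this to the first coordinate. Then apply the induction hypothesis for each fixed value of that coordinate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first show that both forecasts have mean squared error at most $C\delta^2+2V_k/N$. For DAGS, Lemma~\ref{lem:kernel} with $s=0$ supplies the hypothesis of Lemma~\ref{lem:ideal}, and Lemma~\ref{lem:same} transfers the conclusion.

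For DAGS$^+$, fix $S_1,\dots,S_k$. Let $g(y)+f$ be the expected output of DAGS* started from $\tilde a^0=y$. By~\eqref{eq:kernel}, $g$ is bounded. Apply Lemma~\ref{lem:erase} with $a=a^0$ and $\xi_i=\mathbf 1_{i\in S_0}/p$. Expanding the product and using Lemma~\ref{lem:same} shows that the integral on the left is $\hat f^+-f$. Now average over $S_1,\dots,S_k$. By Jensen's inequality, the right side is at most the mean squared error in Lemma~\ref{lem:ideal} with $\bar a^0=a^0$.

It remains to choose the parameters. Put $W_t=V_t/\delta^2$. In both variants $W_t\ge1/(p\delta^2)$, so~\eqref{eq:var} gives $W_{t+1}\le e^{C_1W_t}$ for a constant $C_1\ge1$. Take $p=n/(4(k+1)N)$, and choose $\delta$ so that $W_0=\lambda_k/(4C_1)$. This means that $\delta^2=8C_1/(p\lambda_k)$ for DAGS$^+$, and $\delta^6=4C_1C_0^4/(p^4\lambda_k)$ for DAGS.

If $\delta>1$, output $1/2$ without reading anything. Otherwise, induction gives $W_t\le\lambda_{k-t}^{1/4}\le\lambda_{k-t}/(4C_1)$ for $1\le t\le k$. Hence $V_k/N\le\delta^2$, and the expected error is at most $C\delta$.

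To enforce the cap, draw the sets first and output $1/2$ if $\sum_t|S_t|>n$. This sum is binomial with mean $n/2$, so the event has probability at most $e^{-n/6}$. That is at most $\delta$, because $\delta\le1$ forces $n\ge N/\lambda_k$, while $\delta\ge\lambda_k^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Take $n=\lceil CN/(\Delta^2\lambda_k)\rceil$ with $C$ large. If $n>N$, reading all the data already meets the bound. Otherwise DAGS$^+$ has expected error at most $\Delta/10$, so its error is below $\Delta/2$ with probability at least $4/5$. By Hoeffding's inequality, the median of $O(\log(2M/\gamma))$ runs has error below $\Delta/2$ with probability at least $1-\gamma/M$. If this holds for all learners, then the largest median belongs to a $\Delta$-optimal learner.
\end{proof}

\medskip
We turn to the lower bound. Let $\clip_R(x)=\min\{\max\{x,0\},R\}$, applied entrywise, and let $\clip=\clip_1$. For $B$ a power of $4$, let $H_B$ be the orthogonal Walsh--Hadamard matrix of order $B$, with $H_1=1$. For $y\in\R^B$ define
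\[
g_R(y)=\frac1B\sum_{i\le B}\clip_R\big((H_By)_i\big).
\]
The next two lemmas encode a bit so that $g_R$ can detect it and a noisy observer cannot.

\begin{lemma}\label{lem:gauss}
There are distributions $\mu_+,\mu_-$ on $\R$ with second moments at most $2$, and absolute constants $R_0,c,C$, with the following properties. For $R\ge R_0$, we have $\E_{\mu_+}g_R-\E_{\mu_-}g_R\ge c$. For $s\ge0$, the total variation distance between $\mu_+*\cN(0,s)$ and $\mu_-*\cN(0,s)$ is at most $Ce^{-s/4}$.
\end{lemma}

\begin{proof}
For $\Omega\ge5$, the functions $\mu_\pm(v)=\rho(v)(1\mp\cos\Omega v)$ are probability densities, since $\hat\rho(\Omega)=0$. They are at most $2\rho$, which bounds their second moments. Two integrations by parts and the Riemann--Lebesgue lemma give
\[
\int_0^\infty v\rho(v)\cos(\Omega v)\,dv=-\Omega^{-2}\big(\rho(0)+o(1)\big)\qquad(\Omega\to\infty).
\]
Fix $\Omega$ so that this integral is negative. The first property follows by dominated convergence as $R\to\infty$.

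The transform of $(\mu_+-\mu_-)*\cN(0,s)$ is $-(\hat\rho(\omega-\Omega)+\hat\rho(\omega+\Omega))e^{-s\omega^2/2}$. It is supported on $1\le|\omega|\le\Omega+4$. By~\eqref{eq:fourier}, the distance is at most $C(1+s)e^{-s/2}$.
\end{proof}

\begin{lemma}\label{lem:bool}
There is an absolute $c>0$ such that the following holds for all large $B$ and all $R\ge1$. There are distributions $\mu_+,\mu_-$ on $\{\pm1\}^B$ that have the same marginal on every set of at most $cB^{1/8}$ coordinates, and that satisfy $\E_{\mu_+}g_R-\E_{\mu_-}g_R\ge0.04$.
\end{lemma}

\begin{proof}
Write $B=J^2$ with $J=2^j$, and index the coordinates by pairs $(x,x')\in\mathbb F_2^j\times\mathbb F_2^j$. Given $F:\mathbb F_2^j\to\mathbb F_2^j$ and independent uniform signs $\epsilon_{x'}$, form the Maiorana--McFarland vector $y(x,x')=\epsilon_{x'}(-1)^{\langle x,F(x')\rangle}$. Then
\[
(H_By)(\alpha,\alpha')=\sum_{x':F(x')=\alpha}\epsilon_{x'}(-1)^{\langle\alpha',x'\rangle}.
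\]
If $F$ is uniformly random, each $\alpha$ has exactly one preimage with probability at least $1/e$. Hence $\E g_R(y)\ge1/(2e)>0.18$. If $F$ takes at most $J/100$ values, then $H_By$ has at most $B/100$ nonzero entries, and $g_R(y)\le0.1$ by Cauchy--Schwarz. On the whole cube, $0\le g_R\le1$.

Suppose that a polynomial $\Pi$ of degree at most $D=\lfloor cB^{1/8}\rfloor$ is within $0.02$ of $g_R$ on the cube. Following~\cite{zhandry}, let $F$ be the composition of independent uniformly random maps $\mathbb F_2^j\to[r]\to\mathbb F_2^j$. A monomial of $\Pi$ involves $D'\le D$ values of $x'$. The first map induces a given partition of these values into $h$ classes with probability $r(r-1)\cdots(r-h+1)/r^{D'}$. Given the partition, $F$ takes independent uniform values on the classes. So $\E\Pi(y)=P(1/r)$ for a polynomial $P$ of degree at most $D$, and $P(0)$ is the expectation under uniform $F$.

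We have $|P(1/r)|\le1.02$ for all $r\in\mathbb N^+$. Let $A$ be the maximum of $|P|$ on $[0,1/(4D^2)]$. Markov's inequality for polynomials gives $|P'|\le8D^4A$ on this interval. Every point of it is within $1/(16D^4)$ of some $1/r$ in it. Therefore $A\le1.02+A/2$, and so $|P'|\le17D^4$. For $r=\lfloor J/100\rfloor$ we obtain
\[
0.04\le P(0)-P(1/r)\le17D^4/r,
\]
which is false when $c$ is small.

So no such $\Pi$ exists. By linear programming duality (cf.~\cite{bivw}), there is a signed measure $\nu$ on the cube with $\|\nu\|_1=1$ that annihilates all polynomials of degree at most $D$ and has $\int g_R\,d\nu\ge0.02$. Take $\mu_+$ and $\mu_-$ to be twice its positive and negative parts.
\end{proof}

With the labels absorbed into the feature vectors $x_i$, gradient descent on the smoothed hinge loss and its ramp accuracy are
\begin{equation}\label{eq:hinge}
w_{t+1}=w_t+\sum_{i\in T_r}\clip(1-\langle x_i,w_t\rangle)\,x_i,\qquad f=\frac1N\sum_{i\in T_v}\clip(\langle x_i,w_k\rangle).
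\end{equation}

\begin{theorem}[Lower Bound, hard instances]\label{thm:hard}
There are $c_1,c_2>0$, depending only on $k$, such that the following holds. Let $1\le n\le N/2$ and $0<\delta\le c_1\min\{1,\sqrt{N/(n\lambda_k)}\}$. Then there are $w_0$, $f_0\in[0,1]$, and distributions $\mathbb P_{+1},\mathbb P_{-1}$ over data sets for~\eqref{eq:hinge} such that:
\begin{enumerate}
\item under $\mathbb P_b$, with probability at least $0.97$, both $\|\sum_ix_ix_i^\top\|\le1$ and $b(f-f_0)\ge c_2\delta$;
\item the outputs under $\mathbb P_{+1}$ and $\mathbb P_{-1}$ of any algorithm that reads at most $n$ examples are within total variation distance $1/N$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The levels.} Let $L$ be a large even constant depending on $k$. Put $B_1=1$. For $2\le l\le k$, let $B_l$ be a power of $4$ between $\lambda_{k-l+1}^{16}$ and $4\lambda_{k-l+1}^{16}$. Choose dimensions with $d_l=LB_ld_{l+1}$ for $l<k$, with $B_k$ dividing $d_k$, and with $N/(8k)\le d_1\le N/(4k)$. This is possible because $\prod_lB_l$ is polylogarithmic in $N$.

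Split the $d_l$ coordinates of level $l$ into blocks of size $B_l$, and let $O_l$ apply $H_{B_l}$ to each block. For $l<k$, label the blocks by pairs $(j,h)\in[d_{l+1}]\times[L]$, and define $A_l:\R^{d_l}\to\R^{d_{l+1}}$ by
\[
(A_ly)_j=\frac1{LB_l}\sum_{h\le L}(-1)^h\sum_{i\in\text{block }(j,h)}y_i .
\]
Then $\|A_l\|^2=d_{l+1}/d_l$, so $A_l$ does not increase the root mean square of the entries.

\emph{The encoding.} Put $\delta_1=\delta$. Given $\delta_l$, let $R_l=4/\delta_l$. Let $\mu^l_\pm$ be the pair from Lemma~\ref{lem:gauss} if $l=1$, and the pair from Lemma~\ref{lem:bool} with $B=B_l$ and $R=R_l$ otherwise. Write $\E_{\mu^l_\pm}g_{R_l}=\alpha_l\pm\beta_l$, and set $\delta_{l+1}=\beta_l\delta_l/16$. If $c_1$ is small, both lemmas apply, and each $\beta_l$ lies between a positive absolute constant and $1$.

Given $b$, generate vectors $y^k,\dots,y^1$ with $y^l\in\R^{d_l}$. Draw the blocks of $y^k$ independently from $\mu^k_b$. Given $y^{l+1}$, draw the blocks $(j,h)$ of $y^l$ independently from $\mu^l_{(-1)^hy_j^{l+1}}$. Put $\theta=\delta y^1$.

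\emph{The data.} The parameter vector has segments $w^{(l)}\in\R^{d_l}$ for $l\in[k]$, all initially zero. It also has $k-1$ extra coordinates, initially equal to $N$. The examples are as follows.
\begin{itemize}
\item Group $0$ has $N'=\lfloor3N/4\rfloor$ training examples $\theta/N'+(Z_i-\bar Z)/(8\sqrt{N'})$, supported on segment $1$. The $Z_i$ are independent standard Gaussian vectors with average $\bar Z$.
\item For $1\le l<k$, group $l$ has $d_1/d_l$ copies of one training example for each $i\in[d_l]$. It equals $-\frac14\sqrt{d_l/d_1}\,O_l^\top\mathbf e_i$ on segment $l$, equals $\frac14d_l(d_1d_{l+1})^{-1/2}A_l\mathbf e_i$ on segment $l+1$, and equals $1/N$ on extra coordinate $l$.
\item The validation set has $d_1/d_k$ copies of $\frac14\sqrt{d_k/d_1}\,O_k^\top\mathbf e_i$, supported on segment $k$, for each $i\in[d_k]$.
\end{itemize}
All remaining examples are zero. Only group $0$ is random.

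We bound the norm of the data matrix by splitting it into parts. The parts involving the $O_l$ form a block diagonal matrix of norm $1/4$. The parts involving the $A_l$ also have norm at most $1/4$, and the extra coordinates contribute at most $N^{-1/2}$. A standard Gaussian $N'\times d_1$ matrix has norm at most $\sqrt{N'}+\sqrt{d_1}+t$ with probability at least $1-e^{-t^2/2}$. So the noise in group $0$ contributes at most $1/4$ with probability $1-o(1)$. Since $\E|\theta|^2\le2\delta^2d_1$, we have $|\theta|/\sqrt{N'}\le0.1$ with probability at least $0.99$ when $c_1$ is small. The total is then at most $1$.

\emph{The run.} We claim that at time $t$, the segments $l>t$ are zero and the extra coordinates $l\ge t$ are unchanged. This holds at time $0$. If it holds at time $t$, then every group $l>t$ has margin exactly $1$ and contributes nothing to~\eqref{eq:hinge}. So it holds at time $t+1$, and in this step segment $t+1$ is written by group $t$ alone.

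Let $z^l=\sqrt{d_l/d_1}\,w_l^{(l)}$ be the rescaled segment $l$ at time $l$. Group $0$ starts with margin $0$, and its examples sum to $\theta$. At time $l$, example $i$ of group $l$ has margin $1-(O_lz^l)_i/4$. Hence $z^1=\theta$ and $z^{l+1}=\frac14A_l\clip(O_lz^l/4)$. Equivalently,
\[
\frac{z^{l+1}}{\delta_{l+1}}=\frac1{\beta_l}A_l\,\clip_{R_l}\Big(O_l\frac{z^l}{\delta_l}\Big),
\qquad
f=\frac{d_1}{NR_k}\cdot\frac1{d_k}\sum_i\clip_{R_k}\Big(O_k\frac{z^k}{\delta_k}\Big)_i .
\]
Let $e_l^2=\E|z^l/\delta_l-y^l|^2/d_l$, so that $e_1=0$. Entry $j$ of $A_l\clip_{R_l}(O_ly^l)$ is the average over $h$ of $(-1)^hg_{R_l}(\text{block }(j,h))$. Given $y^{l+1}$, it has mean $\beta_ly_j^{l+1}$ and variance at most $2/L$. Therefore
\[
e_{l+1}\le\big(e_l+\sqrt{2/L}\big)/\beta_l .
\]
Choose $L$ so that $e_k\le\beta_k/30$. The number of blocks of $y^k$ tends to infinity. So the average in the formula for $f$ is within $e_k+o(1)$ of $\alpha_k+b\beta_k$ in $L^2$. By Chebyshev's inequality it is within $\beta_k/2$ with probability at least $0.99$. Part 1 follows with $f_0=d_1\alpha_k/(NR_k)$.

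\emph{The information in $n$ examples.} Given $\theta$, group $0$ is exchangeable, so we may assume that the algorithm reads its first $n$ examples. Their deviations from their average are independent of that average and of $\theta$. The average, multiplied by $N'$, has law $\cN(\theta,sI)$ with
\[
s=(N'/n-1)/64\ge N/(320n).
\]
It suffices to bound the total variation distance for this observation, which is a noisy copy of $\delta y^1$.

Consider a block of level $l$ and the observed coordinates that descend from it. Let $q_l$ be the total variation distance between their laws when the block is drawn from $\mu^l_+$ and when it is drawn from $\mu^l_-$. We show by induction that $q_l\le\lambda_{k-l}^{-17}$. For $l=1$, Lemma~\ref{lem:gauss} gives $q_1\le Ce^{-s/(4\delta^2)}\le e^{-17\lambda_k}$ when $c_1$ is small.

A coordinate of $y^{l+1}$ controls $L$ blocks of level $l$. The two possible laws of the observations below it are thus within distance $q=Lq_l$, and can be written as $(1-q)Q+qQ_\pm$. So these observations can be generated by someone who is told the coordinate with probability $q$ and is told nothing otherwise. This is done independently for each coordinate.

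If at most $D=\lfloor cB_{l+1}^{1/8}\rfloor$ coordinates of a block are told, their values have the same law under $\mu^{l+1}_+$ and $\mu^{l+1}_-$. Since $B_{l+1}q\le4L/\lambda_{k-l}\le1/e$, we obtain
\[
q_{l+1}\le(B_{l+1}q)^{D+1}\le e^{-c\lambda_{k-l}^2}\le\lambda_{k-l-1}^{-17}.
\]
Thus $q_k\le N^{-17}$. There are at most $N$ blocks of level $k$, which proves part 2.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, take the largest $\delta$ allowed in Theorem~\ref{thm:hard}. On the event in part 1, the learner~\eqref{eq:hinge} satisfies Definition~\ref{def:learner} with $m=K=1$, and hence with any larger $m$ and $K$. Suppose that a forecaster always had expected error at most $c_2\delta/10$. Then the sign of $\hat f-f_0$ would equal $b$ with probability at least $0.87$ under both distributions. This contradicts part 2.

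For allocation, let $\Delta\le c_1c_2$, $\delta=\Delta/c_2$ and $n=\lfloor\min\{N/2,\,c_1^2N/(\delta^2\lambda_k)\}\rfloor$. Pair the hard learner with a second learner of constant accuracy $f_0$. Let $\mathcal E$ be the event that the strategy reads at most $n$ examples for the hard learner and selects the second.

Suppose that on every pair the regret exceeds $n$ with probability less than $1/4$. Then $\mathbb P_{-1}(\mathcal E)\ge0.97\,(2/3-1/4)>0.40$, whereas $\mathbb P_{+1}(\mathcal E)\le1/3+0.03<0.37$. But $\mathcal E$ can be decided by reading at most $n$ examples for the hard learner. This again contradicts part 2.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nets}]
\emph{Part 1.} Let $g^l_{ij}$ be $m_l$ times the derivative of the loss of training example $i$ with respect to $u^l_{ij}$, and put $g^l_{ij}=0$ on $T_v$. Back-propagation and one gradient step read
\begin{gather*}
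g^l_{ij}=\sigma'(u^l_{ij})\frac1{m_{l+1}}\sum_{j'}W^l_{j'j}\,g^{l+1}_{ij'},\\
W^l_{j'j}\leftarrow W^l_{j'j}-\frac{\eta'}N\sum_ig^{l+1}_{ij'}\sigma(u^l_{ij}),\qquad
u^1_{ij}\leftarrow u^1_{ij}-\eta\sum_{i'}\langle x_i,x_{i'}\rangle g^1_{i'j}.
\end{gather*}
During $k$ steps, all these arrays except $u^1$ are bounded by a constant independent of the widths. The array $u^1$ affects the others only through $\sigma$ and $\sigma'$.

In each hidden layer, sample $m'$ units uniformly with replacement. Train the narrow network on these units from their original initial weights. Compare each array of the narrow run with the restriction of the wide array to the sampled units. Measure the discrepancy in root mean square over the entries and the sampling.

The run consists of a bounded number of operations of four kinds. Entrywise Lipschitz maps (including products of bounded arrays), averages over examples, and multiplication by a matrix of norm at most $K$ each multiply the discrepancy by at most a constant. An average over the units of a layer also adds a sampling error of at most $C/\sqrt{m'}$. Indeed, given the samples in the other layers, the sampled terms of the wide average are independent and bounded, and their mean is that average.

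The two accuracies therefore differ by at most $C/\sqrt{m'}$ in expectation. For fixed $m'$, the narrow network is a $k$-step gradient learner. Apply Theorem~\ref{thm:upper} to it, and let $m'$ grow sufficiently slowly with $N$.

\emph{Part 2.} Here $C$ depends only on $K$ and $E$. Split the $EN$ updates into $k$ consecutive phases of length at most $h=\lceil EN/k\rceil$. Define a second run $w'$ on the same index sequence. In update $j$ it evaluates $\phi_i$ at $X_iw'_{\underline j}$, where $\underline j$ is the start of the current phase. It skips the update if $i$ has already occurred in that phase. Given the indices, this is a $k$-step gradient learner.

Let $i$ be the next random index. Let $v$, and vectors $b_i$ with $|b_i|\le1$, be determined by the past. Condition~\eqref{eq:stable} gives
\[
\E_i|X_iv|^2\le K|v|^2/N,\qquad|\E_iX_i^\top b_i|\le\sqrt{K/N},\qquad|X_i^\top b_i|^2\le K .
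\]
Splitting the increments of $w'$ into drift and martingale parts, we get $\E|w'_j-w'_{\underline j}|^2\le C(h^2/N+h)\le CN/k$.

Let $v_j=w_j-w'_j$. Then $v_{j+1}=v_j+\eta X_i^\top r$, where $|r|\le K|X_i(w_j-w'_{\underline j})|+\mathbf 1_{\text{skip}}$. A skip has probability at most $h/N$. Since $|v_{j+1}|^2\le|v_j|^2+C|X_iv_j|^2+C|r|^2$, it follows that
\[
\E|v_{j+1}|^2\le(1+C/N)\,\E|v_j|^2+C/k .
\]
Hence $\E|v_{EN}|^2\le CN/k$. By~\eqref{eq:stable}, the two accuracies differ by at most $C/\sqrt k$ in expectation. Apply Theorem~\ref{thm:upper} to the second run, and let $k$ grow sufficiently slowly with $N$.
\end{proof}

\end{document}
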